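# One Copy Suffices: Agnostic Online Classification on the Realizable Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the cache of an online classifier often assume that some target fits the data perfectly. We show that, on sequences fixed in advance, dropping this assumption costs no additional stored examples. Any learner with sublinearly many mistakes on realizable sequences can be given sublinear expected regret on arbitrary sequences. The reduction runs a *single* copy of the learner and observes only whether that copy is right.

For a deterministic learner with mistake bound $d\le c\log T/(\log\log T)^3$, the regret over $T$ rounds is $O(\sqrt d\,T(\log\log T)^3/\log T)$. Consequently, for learners that access data through a kernel, the smallest cache that permits sublinear regret against margin-$\gamma$ errors is exactly $\lfloor R^2/\gamma^2\rfloor$, where $R$ bounds the norms of the instances.

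A logarithmic rate is unavoidable at this level of generality. For $d\le\log T$, every single-copy reduction has regret $\Omega(dT/\log^{3/2}T)$ for some learner with mistake bound $d$.

## 1 Introduction and Motivation

A kernel Perceptron represents its hypothesis by past examples, and on noisy data their number grows without limit. Crammer, Kandola and Singer [6] proposed to treat these examples as a scarce resource. They proved that their algorithm, with tolerance $\beta$, stores at most $(R^2+2\beta)/\gamma^2$ examples when the data have norm at most $R$ and are separable with margin $\gamma$. Their experiments ask a broader question: how large must the cache be to attain the best accuracy?

Later algorithms keep a fixed budget on nonseparable data. They include the Forgetron [8], the randomized budget Perceptron [5] and Ahpatron [12]. These algorithms bound mistakes by a multiple of the competitor's hinge loss. For Ahpatron the multiple is $1+O(U/\sqrt B)$, where $B$ is the budget and $U$ bounds the competitor's norm. Such a bound can charge about $U$ for a single outlier, and it does not say what budget is needed to match the competitor's number of errors.

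Without a budget, the number of errors can be matched. Ben-David, Pál and Shalev-Shwartz [3] run about $T^d$ copies of a learner with mistake bound $d$, one for each guess of its update times, and aggregate their predictions; see also [11]. The pool can be pruned using the VC dimension [1], but its size is still polynomial in $T$. Small-memory algorithms for expert advice [17, 15, 14] and for bandits [4] work with polylogarithmic memory. Applied to these copies, they store a separate cache for each expert they retain, so the budget again grows with $T$.

We show that one copy is enough. A controller occasionally restarts the learner, feeds it a very sparse random subsample, and always follows its prediction. The controller never sees an instance, and a discarded copy is never recovered. Nevertheless the regret is sublinear on every fixed sequence. Thus, for every class, the number of stored examples needed for vanishing regret equals the number needed for a vanishing mistake rate without noise. For kernel classification this number is Novikoff's bound $\lfloor R^2/\gamma^2\rfloor$ [13].

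The price is time. The average regret decays like a power of $1/\log T$, and we prove that no single-copy reduction avoids this. Our results concern what a given cache can achieve in principle, since the horizons involved are exponential in $d$.

We borrow several ideas. Guessing the rounds on which to update comes from [3, 11]. The fact that a bounded sequence fluctuates little at most time scales underlies selective prediction [9, 16]. Our lower bounds hide a small advantage under multiscale noise, as in [7], using the tree of Laplace variables from private counting [10].

Sec. 2 defines the model and the controller. Sec. 3 proves the regret bounds. Sec. 4 gives lower bounds on the budget and on the rate, and Sec. 5 lists what remains open.

## 2 Problem Setting and Algorithms

A sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ is fixed before play begins, and $T$ is known. On round $t$ the algorithm receives $\mathbf x_t$, predicts a label, and then receives $y_t$. The label set is arbitrary.

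Each competitor $h$ in a class $\mathcal H$ *accepts* some examples and rejects the others. An ordinary classifier accepts $(\mathbf x,y)$ if $h(\mathbf x)=y$. In the *margin class*, instances lie in a ball of radius $R$ in a Hilbert space, labels are $\pm1$, and a unit vector $\mathbf u$ accepts $(\mathbf x,y)$ if $y(\mathbf u\cdot\mathbf x)\ge\gamma$. Here $0<\gamma\le R$. A sequence is *realizable* if some competitor accepts all of it. The *regret* is

$$
\mathbb E[\text{number of mistakes}]-\min_{h\in\mathcal H}\#\{t: h\text{ rejects }(\mathbf x_t,y_t)\}.
$$

A *base learner* $A$ has a state, from which it predicts. The state changes only when $A$ is *fed* an example. We say that $A$ has *mistake bound* $d$ if it is deterministic and errs at most $d$ times when fed any realizable sequence. We say that $A$, possibly randomized, is *sublinear* if it makes at most $M(n)=o(n)$ expected mistakes when fed any realizable sequence of length $n$. If $A$ stores at most $B$ examples on realizable input, we enforce the same limit on all inputs by refusing updates that would exceed it.

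A *single-copy reduction* may reset $A$ at the start of each round. It then sees the prediction of $A$, announces its own prediction, sees $y_t$, and decides whether to feed the example to $A$. It has no access to $\mathbf x_t$ or to the state of $A$.

**The tree.** Our reduction has a large integer parameter $K$, a rate $\kappa\ge1/8$, and a sampling parameter $q\in(0,1]$. Set

$$
\delta=K^{-3},\qquad N=K^{10},\qquad \rho=N^3+N-1 .
$$

We arrange $\rho^K$ consecutive rounds as the leaves of a $\rho$-ary tree of depth $K$. The ancestors of a leaf $s$ are $b_0=s,b_1,\dots,b_K$.

At an internal node, an *offset* $o\in\{0,\dots,N-1\}$ divides the children $o+1,\dots,o+N^3$ into $N$ consecutive *groups*. Each group has $N$ consecutive *episodes*, and each episode has $N$ children. Every child $i\le N^3$ is the first child of an episode for exactly one offset. We say that it *opens* this episode, and we call $J_i=\{i+1,\dots,i+N-1\}$ its *window*. The last $N-1$ children have empty windows.

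**Candidates.** Resetting $A$ on round $s$ starts a *candidate*. The windows of $b_0,\dots,b_{K-1}$ cover disjoint sets of rounds after $s$. Give a round the weight $\omega_t=1/n$ if it lies in one of these windows and that window covers $n$ rounds. All other rounds have weight zero, so $\sum_t\omega_t\le K$.

The candidate *marks* each round independently with probability $q\omega_t$, and it is fed exactly the marked rounds. Its *seed* consists of these marks and the coins of $A$, generated as needed. The seed determines on which rounds the candidate would be right if it were kept.

**The controller.** The algorithm always predicts as the current candidate does. It calls Play on the root, and repeats on successive blocks of $\rho^K$ rounds. The three procedures in Figs. 1–3 call one another. Play tries to predict well. Select tries to finish with a good candidate in memory, and we say that it *exports* that candidate.

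Every call to Play or Select begins by starting a fresh candidate. At a leaf, the call just uses that candidate for one round. On rounds not assigned to a recursive call, the current candidate is kept. *Accuracy* means the fraction of correct predictions, and the *score* of an episode is the accuracy achieved on it.

---

**Input:** An episode and a target $\lambda\in\{0,\delta,2\delta,\dots,1\}$.

1. Call Select on the first child.
2. Keep the exported candidate on the following children. Let $a_k$ be its accuracy on child $k$.
3. If after some child the running sum of $\lambda-a_k$ exceeds $N/(2\kappa)$, abandon the candidate and call Play on each remaining child.

Figure 1: Trial($\lambda$).

---

**Input:** An internal node.
**Initialize:** Draw a uniform offset.
**Loop:** In each group, run a fresh instance of the bandit algorithm Exp3 [2], with one step per episode and the score as reward. Its options are:

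- *idle*: call Play on every child of the episode;
- Trial($\lambda$), for each $\lambda\in\{0,\delta,\dots,1\}$.

Children outside the groups are handled by Play.

Figure 2: Play.

---

**Input:** An internal node.

With probability $\delta$, call Select on one uniformly random child and keep the result to the end of the node. Otherwise proceed as follows.

**Initialize:** Draw a uniform offset and a uniform $Z\in[0,N^2)$. Set $\lambda_1=0$.
**Loop:** For $g=1,\dots,N$:

1. For each episode of group $g$, in order:
   - Run Trial($\lambda_g$). If the score is $X$, give the episode the weight $w=(1+\kappa(X-\lambda_g))_+$.
   - If the sum of all weights so far exceeds $Z$, keep the current candidate to the end of the node and stop.
2. Let $\lambda_{g+1}$ be the mean score of group $g$, rounded up to a multiple of $\delta$.

Figure 3: Select.

---

Only one copy of $A$ exists at any time. The controller keeps $O(K^4)$ numbers, and they depend on the data only through the bits that say whether $A$ was right.

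## 3 Analysis

The theorem below says that a mistake bound on clean data becomes a regret bound on arbitrary data, with no change in the cache. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $K$ is sufficiently large.

**Theorem 1** *Let $A$ be a base learner for a class $\mathcal H$. With suitable parameters, the single-copy reduction of Sec. 2 has the following guarantees on every fixed sequence of length $T$.*

*(a) If $A$ has mistake bound $d$, $T\ge C$, and $1\le d\le c\log T/(\log\log T)^3$, then the regret is at most*

$$
C\,\sqrt d\;T\,\frac{(\log\log T)^3}{\log T}.
$$

*(b) If $A$ is sublinear, then the regret is $o(T)$, uniformly over sequences.*

*In both cases the controller stores no examples and keeps $O(\log^4T)$ numbers.*

The idea of the proof is as follows. Suppose that Play has average regret $\varepsilon$ at the root. Then many leaves have regret at least $\varepsilon/2$ at all their ancestors. A good candidate started at such a leaf tends to outscore the trials before it, so Select favors it by a factor of about $1+c\kappa\varepsilon$ per level. Only one candidate can be exported, and this limits how large $\varepsilon K$ can be.

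Fix a competitor $h$. Let $v_t=1$ if $h$ accepts example $t$, and $v_t=0$ otherwise. For a candidate started at $s$, let $\eta_j$ be the fraction of rounds in the window of $b_{j-1}$ on which $v_t=1$ and the candidate is wrong. Set $\eta_j=0$ if that window is empty, and put

$$
\eta=\sum_{j=1}^K\eta_j=\sum_t\omega_tv_t\,\mathbf 1[\text{the candidate is wrong on round }t].
$$

We first show that $\eta$ is small with a probability that is not too small.

**Lemma 2** *The following hold for every starting round.*

*(a) If $A$ has mistake bound $d\le K$ and $q=1/K$, then $\Pr[\eta\le2/K]\ge e^{-2}K^{-3d}$.*

*(b) If $A$ is sublinear and $q=K^{-1/2}$, then $\Pr[\eta\le\alpha_K]\ge e^{-2\sqrt K}/2$, where $\alpha_K=o(K)$ depends only on the function $M$.*

**Proof:** (a) Let $\theta=K^{-2}$, and note that $\omega_t\le\theta$ for all $t$. We build sequences $t_1<\dots<t_k$, starting from the empty one. Given such a sequence, let $I$ be the set of later rounds with $\omega_tv_t>0$ on which $A$ would err after being fed $t_1,\dots,t_k$. If $I$ has weight less than $\theta$, call the sequence *terminal*. Otherwise $t_{k+1}$ may be any element of the shortest prefix of $I$ with weight at least $\theta$. This prefix has weight at most $2\theta$.

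Every fed example is accepted by $h$ and is a mistake of $A$, so $I$ is empty when $k=d$. Hence, if the marked set is a terminal sequence, then $\eta\le2\theta d\le2/K$.

The marked set equals a given sequence with probability at least

$$
\prod_t(1-q\omega_t)\prod_{i\le k}q\omega_{t_i}\ \ge\ e^{-2}\prod_{i\le k}q\omega_{t_i}.
$$

At each extension, the values $q\omega_t$ of the permitted rounds sum to at least $q\theta$. Summing over terminal sequences therefore gives at least $e^{-2}(q\theta)^d$.

(b) With probability at least $e^{-2qK}$, no rejected round is marked. Condition on this event. The remaining marks are independent, and they select a realizable sequence independently of the coins of $A$. Its length $n$ has mean at most $\sqrt K$.

The mark on round $t$ is independent of the prediction on round $t$. Hence $q\,\mathbb E\eta$ equals the expected number of mistakes on the fed sequence, which is at most $\mathbb EM(n)$. For every $\theta>0$ there is a $C_\theta$ with $M(n)\le\theta n+C_\theta$ for all $n$. Thus

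$$
\mathbb E\eta\le\inf_{\theta>0}\big(\theta K+C_\theta\sqrt K\big)=o(K),
$$

and Markov's inequality completes the proof. ∎

We next measure how much the problem fluctuates inside a node. For a node $b$, let $v(b)$ be the mean of $v_t$ over its rounds. Let $m(b)$ be the expected accuracy of Play on $b$, and let $r(b)=v(b)-m(b)$.

Fix an internal node $b$. Write $v(i)$ and $m(i)$ for the values at its children, and $\bar m=\operatorname{avg}_i m(i)$. For offset $o$ and group $g$, let $\mu_{o,g}$ be the largest expected mean score of a single option on that group. Let $\bar\mu$ be the average of these numbers, and define $\mu_{o,0}=\mu_{o,N}$. The idle option shows that $\mu_{o,g}\ge m_{o,g}$, where $m_{o,g}$ is the mean of $m(i)$ over the group.

Over $N$ steps with $n$ options and fixed rewards in $[0,1]$, Exp3 has expected regret at most $2.63\sqrt{Nn\ln n}$ [2, Corollary 3.2]. Here $n=K^3+2$, so this is at most $\delta N$. Every episode starts afresh, so the scores of all options can be drawn in advance and the bound applies. At most a $\delta$ fraction of the children lie outside the groups. Therefore

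$$
m(b)\ge\bar\mu-2\delta,\qquad \bar\mu\ge\operatorname{avg}_{o,g}m_{o,g}\ge\bar m-\delta. \tag{1}
$$

Define the *fluctuation* of $b$ by

$$
V(b)=\delta+\big(m(b)-\bar m+3\delta\big)+\operatorname{avg}_i(m(i)-\bar m)^2+\operatorname{avg}_i(v(i)-v(b))^2 .
$$

All four terms are nonnegative, by Equ. (1). Along a uniformly random path from any node down to a leaf,

$$
\mathbb E\sum_{b\text{ internal on the path}}V(b)\le4. \tag{2}
$$

Indeed, the terms $m(b)-\bar m$ telescope in expectation. So do the terms $\operatorname{avg}_i v(i)^2-v(b)^2$. For the remaining variance, Equ. (1) gives

$$
\operatorname{avg}_i(m(i)-\bar m)^2=\operatorname{avg}_i(1-m(i))^2-(1-\bar m)^2\le\operatorname{avg}_i(1-m(i))^2-(1-m(b))^2+6\delta ,
$$

which also telescopes. The total is at most $3+10K\delta\le4$.

We attach two numbers to each child of $b$. Suppose that $i\le N^3$ opens an episode of group $g$ under offset $o$. Let $v(J_i)$ be the mean of $v(k)$ over $k\in J_i$, and let $\tilde v$ be the mean of $v(J_i)$ over $i\le N^3$. All but $2N$ children lie in exactly $N-1$ windows, so $|\tilde v-v(b)|\le\delta$. Put

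$$
\begin{aligned}
D_i&=\big(v(J_i)-\tilde v\big)-\big(\mu_{o,g-1}-\bar\mu\big),\\
Q_i&=\delta+(\mu_{o,g-1}-\bar\mu)^2+\operatorname{avg}_{k\in J_i}\big[(m(k)-\bar\mu)^2+(v(k)-v(b))^2\big].
\end{aligned}
$$

For $i>N^3$, put $D_i=Q_i=0$. Then

$$
\sum_iD_i=0,\qquad |D_i|\le\min\{2,\,3\sqrt{Q_i}\},\qquad Q_i\le4,\qquad \operatorname{avg}_iQ_i\le CV(b). \tag{3}
$$

Only the last inequality needs an argument. Since $0\le\mu_{o,g}-m_{o,g}\le1$,

$$
(\mu_{o,g}-\bar m)^2\le2(\mu_{o,g}-m_{o,g})+2(m_{o,g}-\bar m)^2 .
$$

By Equ. (1) and Jensen's inequality, the right side has average at most $CV(b)$. This bounds both $(\bar\mu-\bar m)^2$ and the average of $(\mu_{o,g}-\bar\mu)^2$. The bound on the window terms follows because each child lies in at most $N-1$ windows.

The next lemma describes one level of selection.

**Lemma 3** *Every internal node $b$ has a set of at most $C\kappa^2V(b)\rho$ "bad" children with the following property. Let $1/K\le\varepsilon\le1/(2\kappa)$, and suppose that $r(b)\ge\varepsilon/2$. Fix a child $i$, and fix all the randomness that Select would use on $i$, including the seed of the candidate it exports. Suppose that this candidate has window error $\eta'\le1/(8\kappa)$ on $J_i$. Then Select on $b$ exports this candidate with probability at least*

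$$
\frac1\rho\exp\Big(\frac{\kappa\varepsilon}8+\kappa D_i-C\kappa^2Q_i-2\kappa\eta'-C\ln K\cdot\mathbf 1[i\text{ is bad}]\Big). \tag{4}
$$

**Proof:** Let $S_o$ be the sum of $Q_i$ over the children that open episodes under offset $o$. Call $i$ bad if one of the following holds:

- $i>N^3$;
- $\kappa^2Q_i>1/64$;
- $i$ opens the $n$th episode under offset $o$, and $n+3\kappa N+9\kappa^2S_o>N^2$.

The number of bad children is at most $N+73\kappa^2\sum_iQ_i+N(3\kappa N+1)$. This is at most $C\kappa^2V(b)\rho$, by Equ. (3) and because $V(b)\ge\delta\ge1/N$ and $\kappa\ge1/8$.

For a bad child, the first branch of Select succeeds with probability $\delta/\rho$. This implies Equ. (4), since $\kappa\varepsilon\le1$ and $\kappa D_i\le3+3\kappa^2Q_i$.

Now let $i$ be a child that is not bad. Say that it opens the $n$th episode under offset $o$, and that this episode is in group $g$. Condition on the second branch and on offset $o$. Consider the episodes before $i$ as they would run if Select did not stop. Draw in advance the outcome of Play on each of their children. We require two events:

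1. Every completed group $g'$ has mean score at most $\mu_{o,g'}+\delta$.
2. On every suffix of each of these episodes, the accuracies of Play sum to at least their expected sum minus $\delta N$.

Given the past, the target of a group is fixed and its scores are independent. Hoeffding's inequality and a union bound show that the two events fail with probability at most $2N^3e^{-2\delta^2N}\le\delta$. They are independent of $Z$ and of the randomness fixed in the statement. Assume that they hold. Since $\lambda_1=0$, the first event gives

$$
\lambda_{g'}\le\mu_{o,g'-1}+2\delta\qquad\text{for all }g'\le g. \tag{5}
$$

*The earlier episodes leave room for this one.* Consider an earlier episode, opened by $i'$, with target $\lambda$ and score $X$. Its first child contributes at most $1$ to $N(\lambda-X)$. The children on which the candidate is kept contribute at most $N/(2\kappa)+1$. The others contribute at most $\sum_{k\in J_{i'}}(\lambda-m(k))_+ +\delta N$. By Equ. (5) and the definition of $Q_{i'}$,

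$$
\lambda-X\le\frac1{2\kappa}+2\sqrt{Q_{i'}}+4\delta\le\frac1{2\kappa}+3\sqrt{Q_{i'}}.
$$

Using $(x-\frac12)_+\le x^2$, we bound the weight of that episode:

$$
w=1+\kappa(X-\lambda)+\big(\kappa(\lambda-X)-1\big)_+\le1+\kappa(X-\lambda)+9\kappa^2Q_{i'}.
$$

Over a completed group $g'$, the differences $X-\lambda$ sum to at most $N(\lambda_{g'+1}-\lambda_{g'})$. These sums telescope to at most $N$, and the current group adds at most $N$. So the earlier weights total at most $n-1+2\kappa N+9\kappa^2S_o$.

The episode opened by $i$ has weight $w\le1+\kappa$. As $i$ is not bad, the total including this weight is at most $N^2$. Hence Select stops at this episode with probability exactly $w/N^2$.

*The candidate survives its trial and has a large weight.* By Equ. (1), Equ. (5) and $r(b)\ge\varepsilon/2$,

$$
\lambda_g\le v(b)+(\mu_{o,g-1}-\bar\mu)-\varepsilon/2+4\delta. \tag{6}
$$

Every running sum in Trial is therefore at most

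$$
N\big(\operatorname{avg}_{k\in J_i}(\lambda_g-v(k))_+ +\eta'\big)\le N\big(2\sqrt{Q_i}+\eta'\big)\le\frac{3N}{8\kappa}.
$$

So the candidate is not abandoned, and the score satisfies $X\ge v(J_i)-\eta'-\delta$. Equ. (6) and $6\delta\le\varepsilon/4$ now give

$$
w\ge1+x,\qquad\text{where } x=\kappa(D_i+\varepsilon/4-\eta')\ge-\tfrac12 .
$$

In this range $\ln(1+x)\ge x-x^2$. Also $x^2\le27\kappa^2Q_i+3\kappa\varepsilon/32+3\kappa\eta'/8$. Thus

$$
\ln w\ge\kappa\varepsilon/8+\kappa D_i-27\kappa^2Q_i-2\kappa\eta'.
$$

Accounting for the branch, the offset and the two events, the candidate is exported with probability at least $(1-\delta)^2/N^3$ times this lower bound on $w$. Since $N^3\le\rho$ and $\delta\le64\kappa^2Q_i$, Equ. (4) follows. ∎

We now multiply these bounds along the paths of the tree.

**Lemma 4** *Suppose that, from every starting round, a candidate satisfies $\eta\le\alpha$ and $\max_j\eta_j\le1/(8\kappa)$ with probability at least $p$. If $r(\mathrm{root})\ge\varepsilon$ for some $\varepsilon\in[1/K,1/(2\kappa)]$, then*

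$$
\varepsilon\le\frac CK\Big(\frac{\ln(1/p)}\kappa+\alpha+\kappa\ln^2K\Big). \tag{7}
$$

**Proof:** Follow a uniformly random path from the root. By Equ. (1), each step decreases $r$ by at most $3\delta$ in conditional expectation. Stop when $r$ first falls below $\varepsilon/2$, and let $\pi$ be the probability that this never happens. Since $r\le1$, optional stopping gives $\varepsilon-3K\delta\le\varepsilon/2+\pi$. Hence $\pi\ge1/(4K)$.

We use a standard tail bound. Suppose that adapted variables lie in $[0,a]$, and that the conditional expected sum of the future ones is always at most $a$. Then their sum exceeds $3an$ with probability at most $2^{-n}$. To see this, note that from any time a further $2a$ accumulates with probability at most $1/2$, and the overshoot is at most $a$.

By Equ. (2), Equ. (3) and Lemma 3, this bound applies to the numbers $Q$ along the path with $a=C$. It also applies to the indicators of bad children with $a=C\kappa^2$. Outside an event of probability $2K^{-2}$,

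$$
\sum Q\le C\ln K,\qquad \#\{\text{bad children on the path}\}\le C\kappa^2\ln K .
$$

By Equ. (3), the product $\prod(1-D/4)$ along the path is nonnegative and has mean one. It is therefore at most $K^2$ outside an event of probability $K^{-2}$. Since $\ln(1-D/4)\ge-D/4-D^2/16$ and $D^2\le9Q$, we then also have $\sum D\ge-C\ln K$.

Thus at least $\rho^K/(8K)$ leaves satisfy all three estimates and have $r\ge\varepsilon/2$ at every ancestor. Fix such a leaf $s$, and a seed for it that meets the hypothesis. Apply Lemma 3 successively at $b_1,\dots,b_K$. Each application conditions on all the randomness used at the lower levels, so the bounds multiply.

Let $E_s$ be the event that Select on the root exports a candidate started on round $s$. We obtain

$$
\Pr[E_s]\ge p\,\rho^{-K}\exp\big(\kappa\varepsilon K/8-2\kappa\alpha-C\kappa^2\ln^2K\big).
$$

The events $E_s$ are disjoint, so

$$
1\ge\frac p{8K}\exp\big(\kappa\varepsilon K/8-2\kappa\alpha-C\kappa^2\ln^2K\big).
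$$

Taking logarithms gives Equ. (7). ∎

**Proof of Theorem 1:** Let $K$ be the largest integer with $K^{32K}\le T$. Then $K=\Theta(\log T/\log\log T)$. A tree has $\rho^K\le K^{31K}\le T/K$ leaves, so the rounds after the last complete tree cost at most $T/K$. It remains to bound $r(\mathrm{root})$ in each complete tree, with $h$ the best competitor on the whole sequence.

Let $\varepsilon^*$ be the right side of Equ. (7). We may assume that $\varepsilon^*\ge1/K$. Whenever $2\varepsilon^*\le1/(2\kappa)$, Lemma 4 with $\varepsilon=2\varepsilon^*$ shows that $r(\mathrm{root})<2\varepsilon^*$.

For (a), take $q=1/K$ and $\kappa=\sqrt d$. The assumption on $d$ makes $d\ln^2K/K$ as small a constant as we wish. Lemma 2(a) supplies $\alpha=2/K\le1/(8\kappa)$ and $\ln(1/p)\le3d\ln K+2$. Hence $\varepsilon^*\le C\sqrt d\ln^2K/K$, and $2\varepsilon^*\le1/(2\kappa)$ holds. This gives the stated bound.

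For (b), take $q=K^{-1/2}$ and $\kappa=1/8$. The condition on $\max_j\eta_j$ then holds trivially. Lemma 2(b) gives $\varepsilon^*\le C(\sqrt K+\alpha_K+\ln^2K)/K$, which tends to zero. ∎

## 4 Lower Bounds

We first determine the exact budget for the margin class. A *kernel learner with budget $B$* caches at most $B$ past examples and cannot retrieve a discarded one. It accesses instances only through inner products among the cached instances and the current one. Its other memory is unrestricted. The negative part below adapts the orthogonal-vector example of [8].

**Corollary 5** *Let $d=\lfloor R^2/\gamma^2\rfloor$. For the margin class, some kernel learner with budget $d$ has regret $O(\sqrt d\,T(\log\log T)^3/\log T)$ for all $T$ that are sufficiently large in terms of $d$. Every kernel learner with a smaller budget has regret at least $T/(2d)$ on some realizable sequence.*

**Proof:** On a realizable sequence the Perceptron makes at most $d$ updates [13]. Stopped after $d$ updates, it has mistake bound $d$ and budget $d$. Theorem 1(a) gives the first claim.

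For the second, take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_d$. On each round present $(yR\mathbf e_i,y)$, with $i$ and $y$ independent and uniform. The vector $d^{-1/2}\sum_i\mathbf e_i$ has margin $R/\sqrt d\ge\gamma$. With probability at least $1/d$, the current direction is absent from the cache. The label is then independent of everything the learner has seen. ∎

We now show that a logarithmic rate is forced in Theorem 1. The first part below concerns the class of *singletons*, in which each competitor labels one point of an infinite domain positive and all others negative. This class has mistake bound one with one stored example, so Theorem 1 applies to it. The lower bound covers learners that are not reductions.

**Theorem 6** *Let $T\ge2$.*

*(a) Consider any learner for singletons that stores at most one example and accesses instances only by testing the current one for equality with the stored one. Even with unlimited other memory, it has regret at least $cT/\log^{3/2}T$ on some fixed sequence.*

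*(b) For every $1\le d\le\log_2T$ there are a class and a base learner with mistake bound $d$ for which every single-copy reduction, even with unlimited memory, has regret at least $c\,dT/\log^{3/2}T$ on some fixed sequence.*

**Proof:** We construct random sequences in advance, so it suffices to consider deterministic algorithms.

Let $\ell=\lceil\log_2T\rceil+1$. Give each dyadic subinterval of $\{1,\dots,2^{\ell-1}\}$ an independent Laplace variable with scale $1/(8\sqrt\ell)$. Let $W_t$ be the sum of the $\ell$ variables whose intervals contain $t$. Its variance is $1/32$, so $\Pr[|W_t|>1/2]\le1/8$.

Every interval $I$ is a disjoint union of at most $2\ell$ dyadic intervals. Shifting their variables by $\varepsilon$ shows that, for every nonnegative function $F$,

$$
\mathbb E\,F(W+\varepsilon\mathbf 1_I)\le\exp(16\ell^{3/2}\varepsilon)\;\mathbb E\,F(W). \tag{8}
$$

Let $\phi$ denote clipping to $[-1,1]$. In both constructions, the rounds are independent given $W$.

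(a) Put $\varepsilon=1/(16\ell^{3/2})$ and $f(x)=(2+\phi(x))/240$. There are 40 special points, numbered $1,\dots,40$. On round $t$:

- point $a$ appears with a positive label with probability $f(W_t+\varepsilon\mathbf 1[a=1])$;
- a new point appears with a negative label with probability $1/2$;
- otherwise a new point appears with a positive label.

Condition on $W$ and the past. If the stored point appears with probability $f_0$, the learner errs with probability at least $1/2-f_0$. The singleton $\{1\}$ errs with probability $1/2-f(W_t+\varepsilon)$. The conditional regret of the round is therefore nonnegative. It is at least $\varepsilon/240$ if $|W_t|\le1/2$ and point 1 is not stored. It suffices to show that point 1 is stored at the start of round $t$ with probability at most $1/4$.

For $s<t$, let $E_{s,a}$ be the event that point $a$ is not stored at the start of round $s$, is stored on that round, and remains the stored point until round $t$. These events are disjoint. While a special point with probability $f_0$ is stored, the learner sees a match, a positive non-match or a negative example, with probabilities $f_0$, $1/2-f_0$ and $1/2$. Hence, given $W$ and the history $\xi$ before round $s$, the probability of $E_{s,a}$ is

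$$
\mathbf 1[a\text{ is not stored in }\xi]\cdot f\big(W_s+\varepsilon\mathbf 1[a=1]\big)\cdot G_\xi\big((W_\tau+\varepsilon\mathbf 1[a=1])_{s<\tau<t}\big),
$$

for a function $G_\xi$ that does not depend on $a$.

The law of $\xi$ given $W$ involves only rounds before $s$. Apply Equ. (8) with $I=(s,t)$, and use $1/240\le f\le1/80$. This gives

$$
\Pr[E_{s,1}]\le\frac e{80}\,\mathbb E\,G_\xi(W),\qquad \sum_{a\ne1}\Pr[E_{s,a}]\ge\frac{38}{240}\,\mathbb E\,G_\xi(W).
$$

The first probability is at most $3e/38<1/4$ times the second. Summing over $s$ proves (a).

(b) For $d<20$, apply (a) to the base learner that stores the first positive example it is fed. Now let $d\ge20$.

Instances are pairs $(z,z')\in\{\pm1\}^2$, and the only competitor predicts $z$. The base learner predicts $+1$ until it has been fed $d$ examples. From then on it predicts $z$ if the competitor accepts all $d$ of them, and $z'$ otherwise. Call the first of these two states *good* and the second *poor*. This learner has mistake bound $d$.

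Put $\varepsilon=d/(320\ell^{3/2})$ and $f(x)=3/4+\phi(x)/10$. Labels are fair coins. Independently, $z_t=y_t$ with probability $f(W_t+\varepsilon)$, and $z'_t=y_t$ with probability $f(W_t)$. Given $W$ and the past, the conditional regret of round $t$ is nonnegative. It is at least $\varepsilon/10$ if $|W_t|\le1/2$ and the state is not good.

Fix $s<t$. Let $\xi$ range over the views of the reduction through round $s$ in which the $d$th example since the last reset is fed on round $s$. The values $z$ of these $d$ examples were never displayed. Given $W$ and $\xi$, the state is therefore good with probability at most $0.85^d$.

The probability of no further reset through round $t$ is a function $G_\xi$ of $(W_\tau)_{s<\tau<t}$ in the poor state. In the good state it is the same function of $(W_\tau+\varepsilon)_{s<\tau<t}$. By Equ. (8), the probability of a good state at $t$ that was reached at $s$ is at most

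$$
\frac{0.85^d\,e^{d/20}}{1-0.85^d}<\frac14
$$

times the probability of a poor state at $t$ that was reached at $s$. Summing over $s$, the state is good on round $t$ with probability at most $1/4$. The expected regret is thus at least $\frac58\cdot\frac{\varepsilon T}{10}$. ∎

## 5 Summary

On sequences fixed in advance, a cache that suffices for learning without noise also suffices for vanishing regret under arbitrary noise. For kernel classification, the exact threshold is $\lfloor R^2/\gamma^2\rfloor$. For a fixed mistake bound, the best worst-case regret of a single-copy reduction is $T/(\log T)^{\Theta(1)}$.

We have not determined the exponent of the logarithm, which our bounds place between $1$ and $3/2$. The upper and lower bounds do agree, up to powers of $\log\log T$, at the largest $d$ allowed in Theorem 1. Theorem 6 also does not cover the margin class at budget $\lfloor R^2/\gamma^2\rfloor$, where an algorithm that uses the geometry might converge faster. Finally, our upper bounds make no claim about sequences that adapt to the learner's random choices.
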